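# Error Analysis for the Collapsed Particle Filter: The True State as One More Independent Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle filter is often applied to models in which part of the state moves slowly. The particles can then collapse to a cloud that is far narrower than the actual error. We find the limit law of the total error of the slow component, estimate minus true state, in this situation. The rest of the state is a rapidly mixing hidden Markov chain, resampling is done at every step, and the measurement model may be misspecified. We prove that the true slow state is asymptotically exchangeable with the outputs of independent runs of the filter. A few runs therefore give asymptotically exact confidence regions, although every particle cloud misses the truth. The error is normal with an explicit covariance. The result holds over polynomially long horizons and for particle numbers up to a critical exponent, which is sharp. Two examples illustrate the formulas.

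## I. INTRODUCTION

This paper concerns the distance between a particle filter (PF) estimate and the true state when part of that state moves slowly. We find the limit law of this error and turn it into computable confidence regions.

The PF [1] replaces the posterior distribution by $m$ weighted particles. A Kalman filter comes with a covariance matrix that describes its error. The user of a PF would like a similar description, and would also like to know how many particles to use. Liu, Wei and Spall [2] approached these questions through the decomposition

$$\hat x_k-x_k=(\hat x_k-E[x_k\mid z_{1:k}])+(E[x_k\mid z_{1:k}]-x_k).\tag{1}$$

Building on [3] (see also [4]), they studied the asymptotic normality of the first term at a fixed time. They left open the second term, and with it the total error.

Bounds on the first term or its asymptotic variance that are uniform in time are given in [5]–[7]. Their constants depend on how quickly the model forgets. They do not describe what happens when the state contains an increasingly slow component, such as a drifting sensor bias or a parameter with small artificial noise [8]. For the parameter problem, [9] proves consistency of the exact filter and bounds the particle error by $C_k/\sqrt m$, noting that the growth of $C_k$ is unknown. When time and $m$ grow together, limit theorems are available for the likelihood estimate [10] and for the genealogy [11]. Ref. [12] compares resampling schemes under weakly informative measurements. None of these results gives the law of the total error.

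The closest ideas come from other fields. In population genetics, a narrow finite population diffuses up the fitness gradient at a speed proportional to its effective size [13], [14]. This suggests our covariance formula when there is no fast hidden state. In weather forecasting, exchangeability of the truth with an ensemble is a standard criterion of calibration [15], and ensemble Kalman filters aim at it by perturbing the measurements [16].

We show that collapsed particle filters have this exchangeability without any modification, even when the noise model is wrong. We also identify the effect of a fast hidden state, which makes fitness hereditary. It multiplies the error covariance by one explicit constant. If the slow state takes steps of size $\epsilon$, the results cover $m=\epsilon^{-\theta}$ for every $0<\theta<1$, and the limit law cannot hold for $\theta>1$.

Section II describes the model and the filter. Section III states and proves the results, using two lemmas proved in the appendix. Section IV gives examples, and Section V concludes.

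## II. PROBLEM STATEMENT AND PARTICLE FILTER

### A. State-Space Model with a Slow Component

The state is $x_k=(y_k,s_k)$, with slow part $y_k\in\mathbb R^d$ and fast part $s_k$ in a standard Borel space. The filter is built on the model

$$y_k=y_{k-1}+\epsilon w_k,\qquad s_k\sim p(\cdot\mid s_{k-1},y_k),\qquad z_k\sim g(\cdot\mid s_k,y_k).\tag{2}$$

The $w_k$ are i.i.d., centered and sub-Gaussian, with covariance $Q\succ0$. The density $p$ is taken with respect to a probability measure $\nu$. The fast part may be absent.

The data need not follow (2). The true slow state, still written $y_k$, starts at a nonrandom $y_0$. Its increments are $\epsilon$ times i.i.d. centered sub-Gaussian vectors with covariance $\eta^2Q$. Thus $\eta=1$ means that the filter uses the right drift covariance, and $\eta=0$ describes a static parameter. Given the slow path, $z_k$ is a fixed function of a Markov chain $\omega_k\sim R_{y_k}(\omega_{k-1},\cdot)$. The model is *correct* if (2) is the true law.

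### B. Particle Filter

All particles start at a common slow value $\hat y_0$, with arbitrary fast values and weights $\alpha_0^i=1$. At time $k$, independently for $i=1,\dots,m$, we choose a parent $j$ with probability proportional to $\alpha_{k-1}^j$. We set $y_k^i=y_{k-1}^j+\epsilon w_k^i$ and draw $s_k^i$ from a proposal density $q(\cdot\mid s_{k-1}^j,y_k^i,z_k)$. The new weight is $\alpha_k^i=\alpha_k(y_k^i,s_{k-1}^j,s_k^i)$. The weight function and the estimate are

$$\alpha_k(y,s,s')=\frac{p(s'\mid s,y)\,g(z_k\mid s',y)}{q(s'\mid s,y,z_k)},\qquad \hat y_k=\frac{\sum_i\alpha_k^iy_k^i}{\sum_i\alpha_k^i}.\tag{3}$$

This is the PF with multinomial resampling at every step. The choice $q=p$ gives the bootstrap filter.

### C. Notation and Assumptions

Freeze the slow state in (2) at a value $y$. In this frozen model, let $\Psi_{k,N}(y,s)$ be the density of $z_{k+1:N}$ given $s_k=s$, with $\Psi_{N,N}=1$. Let $\varphi^y_{k,N}$ be the law of $(s_{k-1},s_k)$ given $z_{1:N}$, when $s_0\sim\nu$. Define

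$$\begin{gathered}\ell_{k,N}(y)=\log\int\Psi_{k,N}(y,s)\,\nu(ds),\qquad H_{k,N}(y,s,s')=\alpha_k(y,s,s')\Psi_{k,N}(y,s'),\\ \kappa_{k,N}(y)=\varphi^y_{k,N}(H_{k,N})\;\varphi^y_{k,N}(1/H_{k,N}).\end{gathered}\tag{4}$$

The law $\varphi^y_{k,N}$ is proportional to $H_{k,N}$ times the law that draws $s_{k-1}$ from the exact filter and $s_k$ from $q$. Hence $\kappa_{k,N}-1\ge0$ is the $\chi^2$ divergence between these two laws.

Let $E_v$ denote expectation for stationary data generated by $R_v$, and put

$$F(v)=-\lim_{N\to\infty}\frac1N E_v\nabla^2\ell_{0,N}(v),\qquad \kappa(v)=\lim_{k\to\infty}E_v\,\kappa_{k,2k}(v).\tag{5}$$

Lemma 1 shows that the limits exist. For a correct model, $F$ is the Fisher information per measurement. For the bootstrap filter, $\kappa-1$ is the constant that governs the variance of the log-likelihood estimate in [10].

Let $\mathcal Y=\mathbb R^d$ if $\eta>0$, and $\mathcal Y=\{y_0\}$ if $\eta=0$. We assume the following, with constants uniform over $v,v'\in\mathcal Y$ and all $\omega,\omega'$.

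**(A1) Mixing data.** In total variation, $\|R_v(\omega,\cdot)-R_v(\omega',\cdot)\|\le\varrho<1$ and $\|R_v(\omega,\cdot)-R_{v'}(\omega,\cdot)\|\le C|v-v'|$.

**(A2) Regular filter model.** For $|y-v|\le1$, the functions $p,g,q$ are positive and $C^3$ in $y$, and $|\log p|\le C$. There is a measurable $B_v(z)\ge1$ that bounds the first three $y$-derivatives of $\log p$, $\log g$ and $\log q$. The ratio of any two values of $\alpha_k(y,\cdot,\cdot)$ is at most $B_v(z_k)$. Every moment of $B_v(z)$ under $R_v(\omega,\cdot)$ is bounded.

**(A3) Local identification.** $N^{-1}E_v\nabla\ell_{0,N}(v)\to0$ and $F(v)\succeq C^{-1}I$.

For a correct model, (A2) implies (A1) and the first half of (A3).

## III. MATHEMATICAL ANALYSIS

### A. Theorem Statement

Let $m\to\infty$. The step size $\epsilon$, the terminal time $T$ and the starting value vary with $m$ so that, for some fixed $1<b_0<b_1$,

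$$m^{-b_1}\le\epsilon\le m^{-b_0},\qquad Tm\epsilon^2\to\infty,\qquad T\le m^{b_1},\qquad \hat y_0-y_0=O(m^{-1/2}).\tag{6}$$

The exponent $b_1$ may be arbitrarily large. By the *data* we mean the measurements together with the true slow path.

**Theorem.** Assume (A1)–(A3) and (6), and let $\Sigma_T=\tfrac12\kappa(y_T)F(y_T)^{-1}$.

(i) There is a function $\beta_T$ of the true slow path such that the conditional law of
$$\Sigma_T^{-1/2}\big[\sqrt m(\hat y_T-y_T)+\beta_T\big]$$
given the data converges in probability to $N(0,I)$.

(ii) Fix $L$. Let $\hat y_T^{(1)},\dots,\hat y_T^{(L)}$ come from independent runs on the same measurements, and let $G_0,\dots,G_L$ be independent $N(0,I)$ vectors. Then
$$\Big(\sqrt m\,\Sigma_T^{-1/2}(\hat y_T^{(l)}-y_T)\Big)_{l\le L}\ \xrightarrow{\rm dist}\ (G_l-\eta G_0)_{l\le L},\tag{7}$$
and the left side is asymptotically independent of $\Sigma_T$.

(iii) The cloud $\{y_T^i\}_{i\le m}$ has diameter $o_P(m^{-1/2})$, whereas
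$$m\,E|\hat y_T-y_T|^2=(1+\eta^2)\,E\operatorname{tr}\Sigma_T+o(1).\tag{8}$$

For $\eta=1$, the total error has asymptotic covariance $\kappa F^{-1}/m$, which involves neither $\epsilon$ nor $Q$. The truth lies outside the convex hull of each run's particles with probability tending to one. Yet by (7), the truth and the $L$ runs are asymptotically exchangeable, up to a common translation.

**Corollary 1 (confidence regions).** Let $\eta=1$.

(i) In each coordinate, the range of the $L$ estimates contains the true value with probability tending to $(L-1)/(L+1)$.

(ii) Let $L>d$, and let $\bar y$ and $\hat S$ be the sample mean and unbiased sample covariance of the runs. Then $\frac{L}{L+1}(\bar y-y_T)^\top\hat S^{-1}(\bar y-y_T)$ converges to Hotelling's law $T^2_{d,L-1}$.

(iii) Let $\hat S'$ be the sample covariance of $L>d$ separate runs with $m'\to\infty$ particles, where $m'$ also satisfies (6). Then $\frac{m}{2m'}(\hat y_T-y_T)^\top(\hat S')^{-1}(\hat y_T-y_T)$ has the same limit.

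None of these regions requires $F$, $\kappa$ or the true noise law. With $m'=o(m)$, the last one has negligible extra cost.

**Corollary 2 (the two terms and the number of particles).**

(i) Under the assumptions of the theorem, $m\,E|E[y_T\mid z_{1:T}]-y_T|^2\to0$. Hence the first term of (1), for the slow component, has the limit law of the total error.

(ii) Suppose the model is correct, (A2) holds, $\epsilon\to0$ and $T\ge1/\epsilon$. Then every estimator $\tilde y_T$ satisfies
$$\lim_{t\downarrow0}\ \limsup_{\epsilon\to0}P\big(|\tilde y_T-y_T|\le t\sqrt\epsilon\big)=0.$$

Thus $\epsilon^{-\theta}$ particles give mean square error of exact order $\epsilon^\theta$ for each $0<\theta<1$. No estimator improves on the order $\epsilon$, and (7) is impossible when $m\epsilon\to\infty$.

### B. Estimator

We first fix the scales. For a small $\delta>0$, put

$$K=\lceil m^\delta\rceil,\qquad n=K^{20}m,\qquad N=2n,\qquad r=K^{25},\qquad\rho=m\epsilon+m^{-1/6}.\tag{9}$$

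We write $\tilde O(x)$ for a quantity bounded by $K^{C}x$ for large $m$, where the exponent is an absolute constant. Only finitely many exponents occur. We can therefore fix $\delta$ so small that every $\tilde O(\rho)$ below is $o(K^{-50})$.

A quantity is *negligible* if it is $O(m^{-l})$ for every $l$, and negligible terms are dropped. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds are uniform, so polynomially many of these events hold together w.o.p. We condition the particle increments on $|w_k^i|\le\log m$. This changes their first two moments and the law of the whole run negligibly.

A *window* is a stretch of $N$ steps, with times counted from its start. Let $v$ be the true slow state and $c$ the estimate at that start. Write

$$y_k^i=c+\vartheta u_k^i/\sqrt m,\qquad\hat y_k=c+\vartheta\hat u_k/\sqrt m,\qquad\vartheta=m\epsilon.$$

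The variable $u$ then has increments $w/\sqrt m$. The window is *admissible* if the $u_0^i$ have diameter at most $2r$ and $\sqrt m|c-v|\le K^{20}$. Inside a window we omit the subscript $N$ from (4). We write $E_k$ for expectation given the data and the run up to time $k$.

The estimate $\hat u_k$ is awkward to follow, because a particle's fast state affects its later number of descendants. We use the auxiliary estimator $\bar u_k=\mu_k(u)$, where

$$\mu_k(f)=\frac{\sum_i H_k^i\,f(\text{particle }i)}{\sum_iH_k^i},\qquad H_k^i=\alpha_k^i\,\Psi_k(y_k^i,s_k^i).\tag{10}$$

Look-ahead weights are a standard device [3], [17]. Here each particle looks ahead with the slow state frozen at its own value. This removes almost all selection from the evolution of $\mu_k$. At the end of the window, $\bar u_N=\hat u_N$.

### C. Proof for Theorem

The first lemma concerns only the data.

**Lemma 1.** The functions $F$ and $\kappa$ are well defined, bounded and uniformly continuous on $\mathcal Y$. W.o.p. the data up to time $T+N$ are *regular*, which means the following.

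(a) For all $i<j$, $|y_j-y_i|\le K\epsilon\sqrt{j-i}$ and $B_{y_j}(z_j)\le K^{1/10}$.

(b) In every window and for $|y-v|\le1/2$, we have $\Psi_k(y,s)\le C\Psi_k(y,s')$. Each of $\nabla\log\Psi_k(y,s)$, $\nabla\log\Psi_{k-1}(y,s)$ and $\nabla\ell_{k-1}(y)$ equals $\nabla\ell_k(y)+\tilde O(1)$. The second and third derivatives of $\log\Psi_k$ and $\ell_k$ are $\tilde O(m)$.

(c) In every window, for every $c$ with $\sqrt m|c-v|\le K^{20}$ and every interval $\mathcal I\subset\{1,\dots,N\}$,
$$\nabla\ell_k(c)=-(N-k)F(v)(c-v)+O(K\sqrt n),\tag{11}$$
$$\sum_{k\in\mathcal I}\big(\kappa_k(c)-\kappa(v)\big)=\tilde O(|\mathcal I|^{1/2}).\tag{12}$$

The second lemma is the main step. It describes the filter over one window.

**Lemma 2.** Fix regular data and the initial particles of an admissible window. Put $X=\hat u_N-\hat u_n$ and $V_k=m^{-1/2}\nabla\ell_k(c)$.

(a) W.o.p., all $|u_k^i|\le3r$, and the $u_n^i$ have diameter at most $2r$.

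(b) $E_0X=\vartheta\,[\,QV_n/\kappa(v)+\tilde O(\rho)\,]$.

(c) W.o.p. $E_nX=\tilde O(\rho)$. Moreover, $E_0\|E_n[XX^\top]-(n/m)Q\|=O(1)$.

Both proofs are in the appendix. The lemmas reduce the PF to a stochastic approximation with constant gain, which we analyze in the usual way [18].

#### 1) Conditional Distribution

Fix regular data and return to global time. Set

$$\gamma=nm\epsilon^2=K^{20}\vartheta^2,\qquad e_j=\sqrt m(\hat y_{jn}-y_{jn}),\qquad\zeta_j=\sqrt m(y_{(j+1)n}-y_{jn}).$$

Then $\gamma\to0$. Let $A(v)=QF(v)/\kappa(v)$ and $A_j=A(y_{(j-1)n})$. Call $j$ *good* if the window starting at $jn$ is admissible.

For $j\ge1$, let $X_j$ be the variable $X$ of the window starting at $(j-1)n$. Replace it by zero if its norm exceeds $6r$, or if one of $0,\dots,j-1$ is not good. The first replacement changes the moments in Lemma 2 negligibly. Define two martingale difference sequences by

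$$\xi_j=\vartheta(X_j-E_{jn}X_j),\qquad\xi_j'=\vartheta(E_{jn}X_j-E_{(j-1)n}X_j).$$

Suppose that $0,\dots,j-1$ are good. By (11) and Lemma 2(b),
$$\vartheta E_{(j-1)n}X_j=-\gamma A_je_{j-1}+O(\gamma K^{-9}).$$
By Lemmas 1(a) and 2(a), w.o.p. $e_j-e_{j-1}=\tilde O(\vartheta)$ and $e_{j+1}-e_j=\vartheta X_j-\zeta_j$. Hence w.o.p.

$$e_{j+1}=(I-\gamma A_j)e_j+\xi_j+\xi_j'-\zeta_j+O(\gamma K^{-9}).\tag{13}$$

Each $A_j$ is self-adjoint for the inner product $x^\top Q^{-1}x'$, with spectrum in a fixed compact subset of $(0,\infty)$. For a terminal index $J$, the products $\Phi_j=(I-\gamma A_{J-1})\cdots(I-\gamma A_{j+1})$ therefore satisfy $\|\Phi_j\|\le Ce^{-c_0\gamma(J-j)}$ for some $c_0>0$. If all indices before $J$ are good, (13) gives w.o.p.

$$e_J=\Phi_0e_1+\sum_{j=1}^{J-1}\Phi_j(\xi_j+\xi_j')-\beta+O(K^{-9}),\qquad\beta=\sum_{j=1}^{J-1}\Phi_j\zeta_j.\tag{14}$$

With $Y_j=\sqrt m(y_{Jn}-y_{jn})$, summation by parts yields

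$$\beta=\Phi_0Y_1+\gamma\sum_{j=1}^{J-1}\Phi_jA_jY_j.\tag{15}$$

Since $|Y_j|\le K\sqrt{\gamma(J-j)}$, we get $\beta=O(K)$. The martingale differences are bounded by $12r\vartheta$. Azuma's inequality bounds the martingale sums in (14) by $Cr\vartheta\gamma^{-1/2}\log m\le K^{16}$ w.o.p. Also $e_1=O(1)$ w.o.p. Thus $|e_J|\le K^{20}$, and Lemma 2(a) gives the required diameter at time $Jn$. Index $0$ is good, so by induction all indices up to $T/n$ are good w.o.p.

Now take $J=\lfloor T/n\rfloor$ and $\beta_T=\beta$. By Lemmas 1(a) and 2(a), w.o.p. $\sqrt m(\hat y_T-y_T)=e_J+\tilde O(\vartheta)$ and the final cloud has diameter $\tilde O(\vartheta)/\sqrt m$. This proves the first claim in (iii).

By (6), $\gamma J\to\infty$, so $\Phi_0e_1\to0$. By Lemma 2(c), the sum $\sum\Phi_j\xi_j'$ has second moment $\gamma^{-1}\tilde O(\vartheta^2\rho^2)\to0$. The same lemma gives $E_{jn}[\xi_j\xi_j^\top]=\gamma Q+O(\vartheta^2)$ in $L^1$. The predictable covariance of $\sum\Phi_j\xi_j$ is therefore, in $L^1$,

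$$\gamma\sum_j\Phi_jQ\Phi_j^\top+O(K^{-20})=\int_0^\infty e^{-tA(y_T)}Qe^{-tA(y_T)^\top}dt+o(1)=\Sigma_T+o(1).$$

For the first equality, note that the truth moves by $O(K\sqrt{\tau/m})$ during the last $\tau/\gamma$ blocks, and that $A$ is uniformly continuous. Earlier blocks contribute $O(e^{-c_0\tau})$. The second equality holds because $A(y_T)\Sigma_T+\Sigma_TA(y_T)^\top=Q$.

A martingale array whose increments tend uniformly to zero, and whose predictable covariance tends in probability to $I$, has limit $N(0,I)$ [19, Cor. 3.1]. We apply this to $\Sigma_T^{-1/2}\sum\Phi_j\xi_j$ along any sequence of regular data. This proves (i).

#### 2) Unconditional Distribution

It remains to find the law of $\beta_T$. Fix $\tau>0$, let $J'=J-\lfloor\tau/\gamma\rfloor$ and $v=y_{J'n}$, and set

$$\beta^\tau=\sum_{j=J'}^{J-1}(I-\gamma A(v))^{J-1-j}\zeta_j.$$

Apply the summation by parts (15) to both $\beta_T$ and $\beta^\tau$. We have $E|Y_j|^2\le C\gamma(J-j)$, and $\max_{J'\le j<J}\|A_j-A(v)\|\to0$ uniformly on regular data. Hence

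$$\lim_{\tau\to\infty}\limsup_{m\to\infty}E|\beta_T-\beta^\tau|^2=0.$$

Given $v$, the vector $\beta^\tau$ is a linear combination of i.i.d. increments with uniformly small coefficients. By Lindeberg's theorem it is asymptotically normal, uniformly in $v$, with covariance $\eta^2\int_0^\tau e^{-tA(v)}Qe^{-tA(v)^\top}dt$. Also $\Sigma_T-\frac12\kappa(v)F(v)^{-1}\to0$ in probability. Letting $\tau\to\infty$ shows that $\Sigma_T^{-1/2}\beta_T$ tends in law to $\eta G_0$ and is asymptotically independent of $\Sigma_T$. It also gives $E|\beta_T|^2=\eta^2E\operatorname{tr}\Sigma_T+o(1)$.

The runs are independent given the data, and the limit in (i) does not depend on the data. This proves (7).

For (8), note that $\sum\Phi_j\xi_j$ is centered given the data, so it is uncorrelated with $\beta_T$. Its second moment was found above, and the remaining terms of (14) vanish in $L^2$. The error of the original, untruncated algorithm has a polynomially bounded fourth moment, so events of negligible probability do not contribute. ∎

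### D. Proof for Corollaries

*Corollary 1.* By (7), the rank of a true coordinate among the $L+1$ values is asymptotically uniform, which gives (i). Hotelling's statistic is invariant under invertible linear maps, so (ii) follows from (7) and continuous mapping. For (iii), apply part (i) of the theorem to the smaller runs. Their common shift cancels in $\hat S'$. Thus $(L-1)m'\Sigma_T^{-1/2}\hat S'\Sigma_T^{-1/2}$ has a Wishart limit that is independent of the data and of the main run. ∎

*Corollary 2.* For (i), apply (8) to a filter started at $y_0$ with $\lceil m^{b}\rceil$ particles, where $1<b<b_0$. Its mean square error is $o(1/m)$, and the conditional mean does at least as well.

For (ii), put $T'=T-\lfloor1/\epsilon\rfloor$. Let $P^0$ be the law under which $(s_j,z_j)$, for $T'<j\le T$, is generated with $y_{T'}$ in place of $y_j$. Write $\lambda_j(y)=\log[p(s_j\mid s_{j-1},y)g(z_j\mid s_j,y)]$. With $P$-probability tending to one,

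$$\log\frac{dP}{dP^0}=\sum_{T'<j\le T}\nabla\lambda_j(y_j)^\top(y_j-y_{T'})+O\Big(\sum_{T'<j\le T}B_{y_j}(z_j)|y_j-y_{T'}|^2\Big).$$

Given the slow path, the first sum is a martingale. Since $E\sum|y_j-y_{T'}|^2=O(1)$, both terms are $O_P(1)$.

Under $P^0$, the vector $\epsilon^{-1/2}(y_T-y_{T'})$ is independent of $(y_{T'},z_{1:T})$ and tends to $N(0,Q)$. The event in (ii) therefore has $P^0$-probability at most $Ct^d+o(1)$. For any $M$, its $P$-probability is at most $M(Ct^d+o(1))+P(dP/dP^0>M)$. Let $t\to0$ and then $M\to\infty$. ∎

## IV. EXAMPLES

We evaluate the theorem, with $\eta=1$, for slowly varying versions of the two kinds of model in [2]. The values are analytic, and no simulation is reported.

### A. Linear and Non-Gaussian

Let $z_k=My_k+\varepsilon_k$, where $M$ has full column rank and the noise components are independent and uniform on $[-1,1]$. Suppose the filter wrongly assumes $N(0,\Omega)$ noise. The assumptions hold with $B_v(z)=C(1+|z-Mv|)$, and $\kappa=1$. Therefore

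$$\sqrt m(\hat y_T-y_T)\xrightarrow{\rm dist}N\big(0,(M^\top\Omega^{-1}M)^{-1}\big).$$

The true noise law does not appear in the limit. For every fixed $\Omega\succ0$, the range of 39 runs is an asymptotically exact 95% interval for each coordinate.

### B. Nonlinear: Stochastic Volatility

Let $z_{k,j}=\exp\{(y_{k,j}+s_{k,j})/2\}\,\varepsilon_{k,j}$ for $j\le d$, with independent noises and a correct model. With Gaussian noise and $s_k\equiv0$, we have $F=I/2$ and $\kappa=1$. The total error then has asymptotic covariance $2I/m$.

Next let $s_k$ be a finite Markov chain with positive transition probabilities, let the noise be Student distributed, and take $q=p$. Then (A2) holds with constant $B_v$. By scale invariance, $F$ and $\kappa$ are constant. Averaging $\log z_{k,j}^2$ over $N$ steps estimates a frozen $y$, up to a known shift, with variance $O(1/N)$. The Cramér–Rao inequality gives $F\succ0$, so the theorem and both corollaries apply.

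The constant $\kappa$ can be large. Add to the Gaussian model five hidden fair bits, redrawn at each step and each measured with error probability $0.1$. They carry no information about $y_k$ and leave the second term of (1) unchanged for the slow state. For the bootstrap filter they give $\kappa=[2(0.9^2+0.1^2)]^5\approx11.9$, and the mean square error grows by this factor.

## V. CONCLUSIONS AND DISCUSSION

With polynomially fewer than $1/\epsilon$ particles, the first term of (1) dominates the error of the slow state. When $\eta=1$, that error has two independent normal parts of equal covariance. One comes from the randomness of the algorithm, and the other is the lag behind the moving truth. Repeating the filter on one data set reveals only the first part, but the equality makes this enough for calibrated inference.

The coverage is averaged over the data and is not conditional on the measurements. The proof requires a start near the truth, a uniformly mixing fast state and multinomial resampling. Diffuse initial laws, other resampling schemes, and the error law for $m$ of order $1/\epsilon$ or larger are not treated here.

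## APPENDIX

### A. Lemma 1

Part (a) follows from sub-Gaussian tails, the moment bounds in (A2), and a union bound.

In the model frozen at $y$, the fast state given the measurements is a Markov chain with kernels

$$P_k^y(s,ds')=\frac{p(s'\mid s,y)\,g(z_k\mid s',y)\,\Psi_k(y,s')}{\Psi_{k-1}(y,s)}\,\nu(ds').\tag{16}$$

Since $|\log p|\le C$, the function $\Psi_{k-1}(y,\cdot)$ varies by a factor of at most $e^{2C}$, and $P_k^y(s,\cdot)\ge e^{-4C}P_k^y(\bar s,\cdot)$ for all $s,\bar s$. The backward kernels are proportional to $p(s'\mid s,y)$ times the filtering law of $s$, so they satisfy the same inequality. The chain therefore forgets geometrically in both directions, whatever the data. This argument is standard [20, Ch. 4].

Let $\mathsf E$ denote expectation for this chain, and take $\lambda_j$ as in Section III-D. Differentiation gives

$$\nabla\log\Psi_k=\sum_{j>k}\mathsf E\nabla\lambda_j,\qquad\nabla^2\log\Psi_k=\sum_{j>k}\Big[\mathsf E\nabla^2\lambda_j+\sum_{i>k}\mathsf{Cov}(\nabla\lambda_i,\nabla\lambda_j)\Big].\tag{17}$$

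The third derivative is the analogous sum of joint cumulants of order at most three. The same formulas hold for $\ell_k$ with another initial law. Each cumulant decays geometrically in the spread of its indices. Changing the initial law, or adding one initial step, changes the first sum by $\tilde O(1)$. This proves (b).

For (c), first take $y=v$ and put $\Lambda=\lceil\log^2m\rceil$. Consider the $j$th summand in either formula for $\ell_k$, or the quantity $\kappa_j(v)$. Under (a), each is at most $K^{1/2}$. Indices within $3\Lambda$ of an end of the range contribute $O(K)$ in total.

For the other indices, forgetting shows that the quantity differs negligibly from a fixed function of $z_{j-2\Lambda:j+2\Lambda}$. For $\kappa_j$ we use here that $\Psi_je^{-\ell_j}$ is a bounded backward density averaged over the conditional law of $s_{j+1}$, so it also forgets distant measurements.

For any fixed $\Lambda$, the stationary means of these local functions are bounded and uniformly continuous in $v$, by (A1) and (A2). They converge geometrically as $\Lambda\to\infty$, uniformly in $v$. This proves the claims about $F$ and $\kappa$. By (A3) and (5), the three limits are $0$, $-F(v)$ and $\kappa(v)$.

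Truncate the local functions at $K^{1/2}$, which has a negligible effect. Condition on a slow path that satisfies (a). Given $\omega_i$ for $i\le j-3\Lambda$, the law of $z_{j-2\Lambda:j+2\Lambda}$ is within $\varrho^\Lambda+C\Lambda K\epsilon\sqrt N$ of its stationary law under $R_v$, by (A1). Over an interval $\mathcal I$, the resulting bias is $|\mathcal I|\,\tilde O(\epsilon\sqrt m)=o(|\mathcal I|^{1/2})$.

Split $\mathcal I$ into residue classes modulo $6\Lambda$ and apply Azuma's inequality to each class. W.o.p. each of the three sums is within $O(K|\mathcal I|^{1/2})$ of $|\mathcal I|$ times its limiting mean.

Taylor expansion from $v$ to $c$ now gives (11), since the additional errors are $\tilde O(1)$. Finally, $\kappa_k$ is unchanged if $H_k$ is replaced by $H_ke^{-\ell_k}$, whose logarithm has gradient $\tilde O(1)$. Also $\nabla\varphi_k^y(\phi)=\sum_j\mathsf{Cov}(\phi,\nabla\lambda_j)=\tilde O(\|\phi\|_\infty)$. Hence $\kappa_k(c)-\kappa_k(v)=\tilde O(m^{-1/2})$, which gives (12). ∎

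### B. Lemma 2

Write $E=E_0$, $\kappa=\kappa(v)$, $\kappa_k=\kappa_k(c)$ and $\varphi_k=\varphi_k^c$. A particle is described by $(a,u,\sigma)$. Here $a$ is the index of its ancestor at time $0$, and $\sigma=(s_-,s)$ holds its parent's fast state and its own. For a function $\phi$ of $\sigma$, put $P_k\phi(s_-,s)=\int\phi(s,s')P_k^c(s,ds')$.

We make two changes to the algorithm.

First, $\vartheta$ becomes a free parameter in $[0,\rho]$. The data, $c$ and the initial triples stay fixed, and a particle has slow value $y=c+\vartheta u/\sqrt m$. All estimates below are uniform in $\vartheta$.

Second, a particle with $|u-u_0^a|>r$ is *stopped*: its offspring inherit $u$ without an increment. Then $|u|\le4r$ always. Step 2 shows that w.o.p. no particle is stopped. Since $X$ is polynomially bounded in both versions, it suffices to prove the lemma for this one.

**Step 1: One step of the filter.** Given the past, the particles at time $k$ are i.i.d. with some law $\pi_k$. Set $\bar H_k=H_k/\pi_k(H_k)$ and $\mu_k^-=\bar H_k\pi_k$. From (3), (10) and (16),

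$$\mu_k^-(f)=\frac{\mu_{k-1}(U_kf)}{\mu_{k-1}(U_k1)},\qquad U_kf=E_w\Big[\frac{\Psi_{k-1}(y',s)}{\Psi_{k-1}(y,s)}\int f(a,u',s,s')\,P_k^{y'}(s,ds')\Big].\tag{18}$$

Here $u'=u+w/\sqrt m$ and $y'=y+\vartheta w/m$, with $w=0$ for a stopped particle.

By Lemma 1, $V_k=\tilde O(1)$ and $V_k-V_{k-1}=\tilde O(m^{-1/2})$. With $h_k(\sigma)=H_k(c,\sigma)$, Taylor expansion gives

$$\frac{\Psi_{k-1}(y',s)}{\Psi_{k-1}(y,s)}=1+\frac{\vartheta}{\sqrt m}\,w^\top\big(V_k+\tilde O(\rho)\big)+\tilde O(\vartheta^2/m),\tag{19}$$

$$H_k=h_k(\sigma)\big[1+\vartheta V_k^\top u+\tilde O(\vartheta\rho)\big].\tag{20}$$

The term $\tilde O(\rho)$ in (19) does not depend on $w$. Formula (20) also holds with $\Psi_k$ in place of $H_k$. Moreover, $dP_k^{y'}/dP_k^c=1+\tilde O(\vartheta/\sqrt m)$.

It follows that $U_k1=1+\tilde O(\vartheta^2/m)$. By (A2), Lemma 1 and (20), $H_k$ varies by a factor of at most $K$. Thus $K^{-1}\le\bar H_k\le K$, and every particle has $\mu_k$-mass at least $1/(Km)$.

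Call $f$ a *slow function* if it is the indicator of an ancestor, or a monomial in $u$ of degree at most two. For slow $f$ and $|\phi|\le1$, (18) gives

$$\mu_k^-(f\phi)=\mu_{k-1}(fP_k\phi)+\tilde O(\vartheta m^{-1/2}+m^{-1}).\tag{21}$$

Let $\bar u_k^-$ and $\Gamma_k^-$ be the mean and covariance of $u$ under $\mu_k^-$, and let $\Gamma_k$ be its covariance under $\mu_k$. If no particle is stopped, (18) and (19) give

$$\bar u_k^-=\bar u_{k-1}+\frac\vartheta m\big(QV_k+\tilde O(\rho)\big),\qquad\Gamma_k^-=\Gamma_{k-1}+\frac1m\big(Q+\tilde O(\rho)\big).\tag{22}$$

Next consider the sampling error $\Delta_kf=\mu_kf-\mu_k^-f$, where $f$ is determined by the past and $\|f\|_\infty=\tilde O(1)$. Put $f_0=f-\mu_k^-f$. Then

$$\Delta_kf=\frac{W}{1+D_k},\qquad W=\frac1m\sum_i(\bar H_kf_0)^i,\qquad D_k=\frac1m\sum_i(\bar H_k^i-1).\tag{23}$$

Both $W$ and $D_k$ are averages of conditionally i.i.d. centered variables, and $K^{-1}\le1+D_k\le K$. Hoeffding's inequality gives $\Delta_kf=\tilde O(m^{-1/2})$ w.o.p. Expand
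$$\frac W{1+D_k}=W-WD_k+WD_k^2-\frac{WD_k^3}{1+D_k}.$$
The last two terms have conditional means $\tilde O(m^{-2})$. Hence

$$\begin{aligned}E_{k-1}\Delta_kf&=-m^{-1}\operatorname{Cov}_{\mu_k^-}(f,\bar H_k)+\tilde O(m^{-2}),\\ E_{k-1}[\Delta_kf\,\Delta_kf^\top]&=m^{-1}\mu_k^-(\bar H_kf_0f_0^\top)+\tilde O(m^{-3/2}).\end{aligned}\tag{24}$$

**Step 2: No particle is stopped.** Let $f$ be the exponential of plus or minus one coordinate of $u-u_0^a$. By (18) and (19), $\mu_k^-f\le(1+C/m)\mu_{k-1}f$. Put $Z_k=\prod_{1\le j\le k}(1+D_j)$. Since $E_{k-1}[(1+D_k)\mu_kf]=\mu_k^-f$, we have $E[Z_k\mu_kf]\le e^{CN/m}$. By Markov's inequality, $Z_k\mu_kf\le\exp(K^{21})$ w.o.p.

Apply Azuma's inequality to the individual particle draws. W.o.p. $|D_j|\le K^2m^{-1/2}$ and $|\sum_{j\le k}D_j|\le K^2\sqrt{N/m}$. Therefore
$$\log Z_k\ge\sum_{j\le k}(D_j-D_j^2)\ge-3K^{24}.$$
Each particle has mass at least $1/(Km)$, so every coordinate of its displacement is at most $4K^{24}$ in absolute value. Thus w.o.p. no displacement reaches $r$, and all $|u_k^i|\le3r$.

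**Step 3: Slow and fast variables decorrelate.** From now on $k\ge K$, and $\mu$ stands for either $\mu_k$ or $\mu_k^-$. Let $\phi$ be nonrandom with $|\phi|\le1$. By geometric forgetting, $P_{k-K+1}\cdots P_k\phi$ differs negligibly from the constant $\varphi_k(\phi)$. Iterate (21) and the bound on $\Delta_k$ over $K$ steps, and compare with the case $\phi=1$. For slow $f$ this gives

$$\mu(f\phi)=\mu(f)\varphi_k(\phi)+\tilde O(m^{-1/2})\quad\text{w.o.p.}\tag{25}$$

There is a better estimate in expectation. By (24), sampling changes the conditional mean of $\operatorname{Cov}(u,\phi)$ by $\tilde O(1/m)$. By (21),
$$\operatorname{Cov}_{\mu_k^-}(u,\phi)=\operatorname{Cov}_{\mu_{k-1}}(u,P_k\phi)+\tilde O(\vartheta m^{-1/2}+m^{-1}).$$
The same iteration yields

$$E\operatorname{Cov}_\mu(u,\phi)=\tilde O(\vartheta\rho+m^{-1}).\tag{26}$$

Rescale $H_k$ by a constant so that $K^{-1}\le h_k\le1$. We have $\bar H_k=H_k\,\mu_k^-(1/H_k)$. By (20) and (25), w.o.p.

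$$\mu_k^-(\bar H_kf)=\kappa_k\,\mu_k^-(f)+\tilde O(\rho),\qquad\operatorname{Cov}_{\mu_k^-}(f,\bar H_k)=\tilde O(\rho).\tag{27}$$

By linearity, this extends to quadratic polynomials in $u$ with random $\tilde O(1)$ coefficients.

For $f=u$ we need one more order. Again by (20) and (25), w.o.p.

$$\begin{aligned}\operatorname{Cov}_{\mu_k^-}(u,H_k)&=\operatorname{Cov}_{\mu_k^-}(u,h_k)+\vartheta\varphi_k(h_k)\Gamma_k^-V_k+\tilde O(\vartheta\rho),\\ \mu_k^-(1/H_k)&=\varphi_k(1/h_k)+\tilde O(m^{-1/2}+\vartheta).\end{aligned}$$

The first line is itself $\tilde O(m^{-1/2}+\vartheta)$. Multiply the two lines and use (26):

$$E\operatorname{Cov}_{\mu_k^-}(u,\bar H_k)=\vartheta\kappa_k(E\Gamma_k^-)V_k+\tilde O(\vartheta\rho+m^{-1}).\tag{28}$$

The two estimators differ by $\hat u_n-\bar u_n=\operatorname{Cov}_{\mu_n}(u,1/\Psi_n)/\mu_n(1/\Psi_n)$. The function $1/\Psi_n$ has the expansion (20) with $-V_n$ in place of $V_n$. The same calculation shows that $\hat u_n-\bar u_n=\tilde O(\rho)$ w.o.p. and

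$$E(\hat u_n-\bar u_n)=-\vartheta(E\Gamma_n)V_n+\tilde O(\vartheta\rho+m^{-1}).\tag{29}$$

**Step 4: One ancestor survives.** Let $\chi_k$ be the $\mu_k$-mass of the descendants of a fixed ancestor, and let $\psi(t)=\sqrt{t(1-t)}$. We claim that w.o.p.

$$E_{k-1}\psi(\chi_k)\le(1-K^{-11}/m)\,\psi(\chi_{k-1}).\tag{30}$$

The masses $0$ and $1$ are absorbing. Passing to the complement if necessary, we may assume that $\chi=\chi_{k-1}\in[1/(Km),1/2]$. Put $\Delta=\chi_k-\chi$. By (18), the mass under $\mu_k^-$ is $\chi(1+\tilde O(\vartheta^2/m))$. By (24) and (27), $E_{k-1}\Delta=\tilde O(\rho/m)$ w.o.p.

Take $f$ in (23) to be the indicator of this family. The summands of $W$ are bounded by $K$ and have variance $\varsigma^2\ge\chi/(3K)$. Since $m\varsigma^2\ge1/(3K^2)$,
$$E_{k-1}W^2=\frac{\varsigma^2}m,\qquad E_{k-1}W^4\le\frac{3\varsigma^4}{m^2}+\frac{K^2\varsigma^2}{m^3}\le\frac{4K^4\varsigma^4}{m^2}.$$
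Hölder's inequality gives $E_{k-1}|W|\ge K^{-3}\sqrt{\chi/m}$. Now $1+D_k\le K$ and $\sqrt{\chi/m}\ge1/(Km)$. The negative part of $\Delta$ therefore satisfies
$$E_{k-1}\Delta_-=\tfrac12\big(E_{k-1}|\Delta|-E_{k-1}\Delta\big)\ge K^{-5}\sqrt{\chi/m}.$$

The function $\psi$ is concave, $0\le\psi'(\chi)\le\chi^{-1/2}$, and $\psi''\le-\frac14\chi^{-3/2}$ on $(0,\chi]$. Hence
$$\psi(\chi+\Delta)\le\psi(\chi)+\psi'(\chi)\Delta-\tfrac18\chi^{-3/2}\Delta_-^2.$$
The conditional mean of the right side is at most $\psi(\chi)-m^{-1}\chi^{-1/2}(K^{-10}/8-\tilde O(\rho))$. This proves (30).

Since $n=K^{20}m$, iteration makes $E\psi(\chi_n)$ negligible. A nonzero value of $\psi(\chi_n)$ is at least $(2Km)^{-1/2}$. A union bound over the $m$ ancestors shows that w.o.p. all particles at time $n$ have the same ancestor. With Step 2, this proves (a).

**Step 5: Spread, noise and drift.** Put $f_0=u-\bar u_k^-$, so that $\Gamma_k=\mu_k(f_0f_0^\top)-\Delta_ku\,\Delta_ku^\top$. From (22), (24) and (27), w.o.p.

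$$\begin{aligned}E_{k-1}[\Gamma_k-\Gamma_{k-1}]&=m^{-1}\big(Q-\kappa_k\Gamma_{k-1}+\tilde O(\rho)\big),\\ E_{k-1}[\bar u_k-\bar u_{k-1}]&=\tilde O(\rho/m),\\ E_{k-1}[(\bar u_k-\bar u_{k-1})(\bar u_k-\bar u_{k-1})^\top]&=m^{-1}\big(\kappa_k\Gamma_{k-1}+\tilde O(\rho)\big).\end{aligned}\tag{31}$$

By (12), $\prod_{j<i\le k}(1-\kappa_i/m)=e^{-\kappa(k-j)/m}(1+\tilde O(m^{-1/2}))$. Solving the first recursion in expectation, and using $\kappa\ge1$, we obtain

$$E\Gamma_k=Q/\kappa+\tilde O(\rho),\qquad n\le k\le N.\tag{32}$$

We have $X=\bar u_N-\bar u_n+\tilde O(\rho)$ w.o.p. By the second line of (31), $X$ is w.o.p. within $\tilde O(\rho)$ of the martingale part of $\bar u_N-\bar u_n$. This gives the first claim of (c). Add the first and third lines of (31) and sum over $n<k\le N$. W.o.p.,
$$E_n[XX^\top]=\frac nmQ+\Gamma_n-E_n\Gamma_N+\tilde O(\rho).$$
The $\Gamma_k$ are positive semidefinite, so (32) completes the proof of (c).

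For the drift, (22), (24), (28) and (32) give

$$E(\bar u_N-\bar u_n)=\frac\vartheta m\sum_{n<k\le N}\Big(1-\frac{\kappa_k}\kappa\Big)QV_k+\tilde O(\vartheta\rho+m^{-1}).$$

Divide the sum into intervals with length of order $m^{1/3}$. On each interval $V_k$ varies by $\tilde O(m^{-1/6})$, and the factors $1-\kappa_k/\kappa$ sum to $\tilde O(m^{1/6})$ by (12). The first term on the right is therefore $\tilde O(\vartheta m^{-1/6})$. Subtracting (29) yields

$$\mathcal R(\vartheta):=EX-\vartheta QV_n/\kappa=\tilde O(\vartheta\rho+m^{-1}),\qquad0\le\vartheta\le\rho.\tag{33}$$

This proves (b) when $m\epsilon\ge\vartheta_1:=m^{-5/6}$.

**Step 6: Smaller step sizes.** For smaller $\vartheta$, the error $m^{-1}$ in (33) may exceed the drift. We remove it by interpolation in $\vartheta$.

At $\vartheta=0$, the genealogy, the fast states and the weights are independent of the increments $w$. Given the former, each $u_k^i$ is a stopped centered random walk started from its ancestor's value. By Step 4, w.o.p. $\hat u_n$ and $\hat u_N$ average descendants of the same ancestor. Hence $\mathcal R(0)$ is negligible.

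The parents, increments and fast states in the window have a joint density $e^{\mathcal L(\vartheta)}$ with respect to a measure that does not depend on $\vartheta$. Given these variables, the $u_k^i$ do not depend on $\vartheta$. The function $\mathcal L$ is a sum of $mN$ terms, one for each draw. Each term is the logarithm of a normalized parent weight plus the logarithm of a proposal density. By (A2), its $j$th derivative is $\tilde O(m^{-j/2})$ for $j\le3$.

The first derivatives are conditional scores, so they are martingale differences. Burkholder's inequality gives $\|\mathcal L'\|_{L^3}=\tilde O(\sqrt m)$. Direct summation gives $\mathcal L''=\tilde O(m)$ and $\mathcal L'''=\tilde O(\sqrt m)$. The variable $X$ and its first three derivatives in $\vartheta$ are $\tilde O(1)$. Differentiating under the integral, we find $\mathcal R'''=\tilde O(m^{3/2})$ on $[0,\rho]$.

Interpolate each coordinate of $\mathcal R$ by a quadratic at the points $0,\vartheta_1,2\vartheta_1$. For $\vartheta\le\vartheta_1$, Lagrange's remainder formula gives

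$$|\mathcal R(\vartheta)|\le|\mathcal R(0)|+\frac{2\vartheta}{\vartheta_1}\big(|\mathcal R(\vartheta_1)|+|\mathcal R(2\vartheta_1)|\big)+\tilde O(\vartheta\,\vartheta_1^2m^{3/2}).$$

By (33), the middle term is $\tilde O(\vartheta\rho)$. The last term is $\tilde O(\vartheta m^{-1/6})$. The first is negligible, while $m\epsilon\ge m^{1-b_1}$. Thus $\mathcal R(m\epsilon)=\tilde O(m\epsilon\,\rho)$, which proves (b). ∎
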